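\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}

\title{Likelihood ratio tests in multivariate allometric regression\\ without an eigenvalue gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

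\begin{abstract}
\noindent
The multivariate allometric regression model requires the regression direction to be the \emph{leading} eigenvector of the error covariance matrix.
We determine the size of the likelihood ratio test of this hypothesis against the unrestricted normal regression model, with no condition on eigenvalue gaps or signal strength.
For fixed dimensions and critical value, and all sufficiently large sample sizes, the size is exactly a tail probability of an explicit pivot.
The chi-squared calibration fails: with one explanatory variable, the nominal $0.05$ test has asymptotic size $0.098$ for two responses and $0.132$ for three, and this value tends to one as responses are added.
We then construct a test without tuning constants whose asymptotic size, in fixed dimension, equals the nominal level.
It agrees asymptotically with the chi-squared test whenever the relative gap is of larger order than $n^{-1/2}$, and it is consistent against every sequence of alternatives against which some valid test is consistent.
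Under an axial symmetry condition and moments of order above four, a sandwich version remains valid for non-normal and heteroscedastic errors.
The results extend to leading principal subspaces; the exact size is obtained when their dimension is at most the number of explanatory variables.
\end{abstract}

\noindent
keywords: allometric extension; least favorable distribution; order restriction; waist inequality; weak identifiability

\section{Introduction}\label{sec:1}

When groups of organisms differ only in how far they have grown, their mean difference points along the first principal component within the groups.
\citet{BFN99} formulated and tested this hypothesis, known as allometric extension, and \citet{TI06} carried it over to regression.
\citet{S17} studied likelihood ratio and Wald tests for a version with normally distributed explanatory variables.
Recently, \citet{TM26} proposed a test that compares the leading eigenvectors of the regression and residual sum-of-squares matrices and tolerates ties among the minor eigenvalues.

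These procedures are justified at a fixed parameter whose largest eigenvalue is simple.
Such an argument does not control the size of a test, which is its largest rejection probability over the null hypothesis.
The difference is visible in the simulations of \citet{TM26}.
With eigenvalues $(1.2,1,1,1,1)$ and $500$ specimens, their nominal $5\%$ test rejects a true hypothesis about $9\%$ of the time, and the test of \citet{BFN99} about $70\%$ of the time.
They list weak identifiability of the leading eigenvector, non-normality and heteroscedasticity as open problems.

Two difficulties meet here.
First, the common direction is a nuisance parameter that may be poorly determined by both the means and the covariances.
The null hypothesis is therefore curved and singular, and Wilks' theorem need not apply \citep{D09}.
Bounds that hold over the whole null hypothesis are known for some rank conditions \citep{GKMC12,KZ21}, and \citet{PRV20} treat weak identifiability when the principal direction is specified in advance.
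Second, the direction must be the leading eigenvector, and not merely an eigenvector as in the envelope model of \citet{CLC10}.
This order restriction is the biological content of the hypothesis, and it gives the null set a boundary.
For a known direction the restriction defines a convex cone, to which chi-bar-squared theory applies \citep{P69,TK97,SMT08}.
For an unknown direction the null set is a non-convex union of such cones.

We treat both difficulties together, for fixed dimensions.
Under normality, we show that the worst case for the likelihood ratio test is a spherical covariance matrix combined with an infinitely strong regression signal.
At any fixed level this holds exactly, and not only in the limit, once the sample size exceeds a threshold, which we do not compute.
The least favorable distribution contains an extra term caused by the ordering, so the chi-squared test is invalid.
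Raising the critical value restores validity but costs power for typical allometric data, whose first eigenvalue is dominant.
We show that this cost can be avoided asymptotically by assigning its own degrees of freedom to each pattern of tied eigenvalues.

The curvature is handled by the waist inequality of \citet{G03}, in the form for odd maps given by \citet{AK20}.
Letting the degrees of freedom depend on a face of a cone is an idea from polyhedral testing problems \citep{WD86,CS23}.
Here the cone is not polyhedral and its position is unknown.

\section{Problem setting}\label{sec:2}

Consider $p$-dimensional observations
\begin{equation}\label{model}
\bm{y}_i=\bm{\mu}+\bm{B}^\top\bm{x}_i+\bm{e}_i\quad(i=1,\ldots,n),
\end{equation}
where $\bm{X}=(\bm{x}_1,\ldots,\bm{x}_n)^\top$ is a non-stochastic $n\times q$ matrix of rank $q\geq1$ with centered columns, and $\nu=n-1-q\geq p$.
Except in Section~\ref{sec:6}, the errors are independent $\mathrm{N}_p(\bm{0},\bS)$ vectors with $\bS$ positive definite.
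Let $\hat{\bm{B}}$ be the least squares estimator, and put
\[
\bm{M}=\bm{B}^\top(\bm{X}^\top\bm{X})^{1/2},\qquad \bm{Z}=\hat{\bm{B}}^\top(\bm{X}^\top\bm{X})^{1/2}.
\]
The columns of $\bm{Z}-\bm{M}$ are independent $\mathrm{N}_p(\bm{0},\bS)$ vectors, independent of the residual sum-of-squares matrix $\bm{S}_E\sim\mathrm{W}_p(\nu,\bS)$.
We write $\bm{S}_T=\bm{S}_E+\bm{Z}\bm{Z}^\top$ and $\hat{\bS}=\bm{S}_E/n$.
The parameter $\theta=(\bm{M},\bS)$ belongs to the vector space $\Xc$ of pairs of a $p\times q$ matrix and a symmetric $p\times p$ matrix.
Eigenvalues $\lambda_1(\cdot)\geq\lambda_2(\cdot)\geq\cdots$ are listed in decreasing order, and $\lambda_j=\lambda_j(\bS)$.

Fix $u\in\{1,\ldots,p-1\}$, and let
\[ m=p-u,\qquad k=qm. \]
A \emph{leading subspace} of a symmetric matrix is the span of orthonormal eigenvectors belonging to its $u$ largest eigenvalues.
Define the closed set
\[
V=\{(\bm{M},\bS)\in\Xc:\ \text{the columns of $\bm{M}$ lie in a leading subspace of $\bS$}\}.
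\]
We test $\Hc_0:\theta\in V$ against the unrestricted model.
For $u=1$, this is the allometric regression model $\bm{B}=\bm{\alpha}\bm{\gamma}_1^\top$, where $\bm{\gamma}_1$ is a leading eigenvector.
For general $u$, it says that the explanatory variables act only on the first $u$ principal components of the errors.

Let $\psi(x)=x-1-\log x$.
After maximization over $\bm{\mu}$, the deviance of $\theta$ is
\[
D(\theta)=n\sum_{j=1}^p\psi\{\lambda_j(\bS^{-1}\hat{\bS})\}+\tr\{\bS^{-1}(\bm{Z}-\bm{M})(\bm{Z}-\bm{M})^\top\},
\]
with $D(\theta)=\infty$ if $\bS$ is not positive definite.
The likelihood ratio statistic is $Q_n=\inf_VD$.

Let $Q_n(\Fc)$ be the infimum when the leading subspace containing the columns is a given $\Fc$, so that $Q_n=\min_\Fc Q_n(\Fc)$.
Take an orthogonal matrix $\bG=(\bG_1,\bG_2)$ whose first $u$ columns span $\Fc$, and put $\bm{A}_1=\bG_1^\top\bm{S}_E\bG_1$ and $\bm{A}_2=\bG_2^\top\bm{S}_T\bG_2$.
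Then
\begin{equation}\label{QF}
Q_n(\Fc)=n\log\frac{\det\bm{A}_1\det\bm{A}_2}{\det\bm{S}_E}+n\,\omega(\bm{A}_1,\bm{A}_2),
\end{equation}
where
\[
\omega(\bm{A}_1,\bm{A}_2)=\min_{s>0}\left\{\sum_{i=1}^u\psi\left(\frac{\lambda_i(\bm{A}_1)}{s}\wedge1\right)+\sum_{j=1}^m\psi\left(\frac{\lambda_j(\bm{A}_2)}{s}\vee1\right)\right\}.
\]
Indeed, $n\bG^\top\bS\bG$ must be block diagonal, with the spectra of its blocks separated by some $s$.
By the inequality
\begin{equation}\label{trace}
\tr(\bm{\Omega}^{-1}\bm{A})\geq\sum_j\lambda_j(\bm{A})/\lambda_j(\bm{\Omega})
\end{equation}
for positive definite matrices, the best blocks are $\bm{A}_1$ and $\bm{A}_2$ with their eigenvalues truncated at $s$.

Throughout, $p$, $q$ and $u$ are fixed as $n\to\infty$, $\alpha_0\in(0,1)$ is the significance level, and $\chi^2_k(\alpha_0)$ is the upper $\alpha_0$-quantile of a chi-squared variable $\chi_k^2$.
The symbol $\sup_{\Hc_0}$ denotes the supremum over all null parameters, with no restriction on $\bm{M}$ or on the eigenvalues.

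Section~\ref{sec:3} determines the size of the likelihood ratio test, and Section~\ref{sec:4} develops the test that keeps the chi-squared critical value.
Section~\ref{sec:5} returns to the painted turtle data.
Section~\ref{sec:6} treats non-normal and heteroscedastic errors, and Section~\ref{sec:7} states what remains open.
All proofs are in the Appendix.

\begin{rem}
Rejection probabilities are continuous in $\theta$.
Hence $\sup_{\Hc_0}$ is unchanged if one also requires $\lambda_u>\lambda_{u+1}$ and $\bm{B}\neq\bm{0}$.
For $u=q=1$ our testing problem is therefore that of \citet{TM26}.
For $q>1$ they restrict the alternative to coefficient matrices of rank one, which we do not.
\end{rem}

\section{Size of the likelihood ratio test}\label{sec:3}

We begin with an inequality for a normal observation in $\Xc$.
Let $\theta\in V$, let $\Ec$ be a leading subspace of $\bS$ containing the columns of $\bm{M}$, and let $\bm{P}_\Ec$ be the orthogonal projection onto it.
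With $\bm{R}=2\bm{P}_\Ec-\bm{I}_p$, define the involution
\[
\Rc(\bm{M}',\bS')=(\bm{R}\bm{M}',\bm{R}\bS'\bm{R})
\]
of $\Xc$.
Let $L$ and $L'$ be its eigenspaces for $1$ and $-1$.
In an orthonormal basis adapted to $\Ec$, the elements of $L$ consist of the blocks $(\bm{M}_1,\bS_{11},\bS_{22})$, and those of $L'$ of the blocks $(\bm{M}_2,\bS_{21})$.
The closed convex cone
\[
C=\{(\bm{M}_1,\bS_{11},\bS_{22})\in L:\ \lambda_u(\bS_{11})\geq\lambda_1(\bS_{22})\}
\]
satisfies $\theta\in C\subset V$.

\begin{lem}\label{lem1}
Let $\xi$ be a non-degenerate centered normal vector in $\Xc$ whose distribution is invariant under $\Rc$.
Let $\xi_L$ be its component in $L$, and let $d$ be its Mahalanobis distance.
Then, for every $t>0$,
\[
\Pr\{d^2(\theta+\xi,V)>t\}\leq\Pr\{\chi^2_k+d^2(\theta+\xi_L,C)>t\},
\]
where $\chi^2_k$ is independent of $\xi$.
\end{lem}

Let $\bm{G}$ be a symmetric $p\times p$ matrix with independent $\mathrm{N}(0,2)$ entries on the diagonal and $\mathrm{N}(0,1)$ entries above it.
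Denote its diagonal blocks of orders $u$ and $m$ by $\bm{G}_{11}$ and $\bm{G}_{22}$, and define
\[
U(\bm{G})=\frac12\min_{s\in\R}\left[\sum_{i=1}^u\{s-\lambda_i(\bm{G}_{11})\}_+^2+\sum_{j=1}^m\{\lambda_j(\bm{G}_{22})-s\}_+^2\right],
\qquad
Q^*_\infty=\chi^2_k+U(\bm{G}),
\]
with independent summands.
The finite-sample counterpart is
\[
Q_n^*=-n\log\Lambda+n\,\omega(\bm{A}_1^*,\bm{A}_2^*).
\]
Here $\bm{A}_1^*\sim\mathrm{W}_u(\nu,\bm{I}_u)$, $\bm{A}_2^*\sim\mathrm{W}_m(n-1-u,\bm{I}_m)$ and $\Lambda$ are independent.
The variable $\Lambda$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}((\nu-u-j+1)/2,q/2)$ variables for $j=1,\ldots,m$.
Both distributions are free of unknown parameters and of the design.

\begin{thm}\label{thm1}
\begin{itemize}
\item[(i)] For every $t>0$,
\[ \limsup_{n\to\infty}\ \sup_{\Hc_0}\Pr(Q_n>t)\leq\Pr(Q^*_\infty>t). \]
If $q\geq u$, the limit exists and equality holds.
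\item[(ii)] Let $q\geq u$ and $0<t_0<t_1<\infty$.
There is $n_0=n_0(p,q,u,t_0,t_1)$ such that
\[ \sup_{\Hc_0}\Pr(Q_n>t)=\Pr(Q_n^*>t) \]
for all $n\geq n_0$ and $t\in[t_0,t_1]$.
The supremum is approached when $\bS=\bm{I}_p$ and the $u$ nonzero singular values of $\bm{M}$ are equal and tend to infinity.
\end{itemize}
\end{thm}

The condition $q\geq u$ always holds in the allometric model.

\begin{cor}\label{cor1}
Let $q\geq u$.
The test that rejects when $Q_n$ exceeds the upper $\alpha_0$-quantile of $Q_n^*$ has size exactly $\alpha_0$ for all sufficiently large $n$.
\end{cor}

\begin{cor}\label{cor2}
Let $q\geq u$.
The size of the test $1\{Q_n>\chi^2_k(\alpha_0)\}$ converges to a value larger than $\alpha_0$.
For fixed $q$ and $u$, this value tends to one as $p\to\infty$.
For $u=1$, the distribution of $Q^*_\infty$ is the mixture
\begin{align*}
&\tfrac12\chi^2_k+\tfrac12\chi^2_{k+1}&&(p=2),\\
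&\tfrac14\chi^2_k+\tfrac{\sqrt3}{4}\chi^2_{k+1}+\tfrac14\chi^2_{k+2}+\tfrac{2-\sqrt3}{4}\chi^2_{k+3}&&(p=3).
\end{align*}
With $q=1$ and $\alpha_0=0.05$, the limiting sizes are $0.098$ and $0.132$, respectively.
\end{cor}

\begin{rem}
A strong regression signal stabilizes the estimation of $\bm{\gamma}_1$ when the leading gap is small \citep[Section~7]{TM26}.
Theorem~\ref{thm1} shows that this same configuration is the worst one for testing.
The signal fixes the direction, so the fitted model cannot rotate it toward the leading sample eigenvector and must alter the covariance matrix instead.
\end{rem}

\section{A valid test with the chi-squared critical value}\label{sec:4}

The test in Corollary~\ref{cor1} pays for possible ties even when the data exclude them.
To avoid this, for $1\leq i\leq u$ and $1\leq j\leq m$, let
\begin{align*}
V_{(i,j)}&=\{(\bm{M},\bS)\in V:\ \lambda_{u-i+1}(\bS)=\lambda_{u+j}(\bS)\},\\
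k_{(i,j)}&=m(q+u)-j\min(i,q)+\frac{i(2u-i+1)}{2}+\frac{j(2m-j+1)}{2}-1.
\end{align*}
Put $V_0=V$ and $k_0=k$, and let $\Ic$ consist of $0$ and all these pairs.

\begin{lem}\label{lem2}
In the setting of Lemma~\ref{lem1}, for any positive numbers $t_r$ $(r\in\Ic)$,
\[
\Pr\{d^2(\theta+\xi,V_r)>t_r\ \text{for all}\ r\in\Ic\}\leq\max_{r\in\Ic}\Pr(\chi^2_{k_r}>t_r).
\]
\end{lem}

The lemma does not require $\theta$ to belong to any $V_r$ other than $V_0$, and the bound is a maximum rather than a sum.
Every component test can therefore be run at the full level.
Let $Q_{n,r}=\inf_{V_r}D$, and define
\[
\varphi_n=1\{Q_{n,r}>\chi^2_{k_r}(\alpha_0)\ \text{for all}\ r\in\Ic\}.
\]
Its $P$-value is the largest of the chi-squared $P$-values of the $Q_{n,r}$.

\begin{thm}\label{thm2}
Let $q\geq1$ and $1\leq u\leq p-1$.
\begin{itemize}
\item[(i)] $\lim_{n\to\infty}\sup_{\Hc_0}\Pr(\varphi_n=1)=\alpha_0$.
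\item[(ii)] Along any sequence of parameters, null or not, such that $n^{1/2}(1-\lambda_{u+1}/\lambda_u)\to\infty$,
\[ \Pr[\varphi_n=1\{Q_n>\chi^2_k(\alpha_0)\}]\to1. \]
\item[(iii)] Let $\theta_n$ be any sequence of alternatives.
Suppose that some tests $\varphi_n'$ with $\limsup_n\sup_{\Hc_0}\E[\varphi'_n]<1$ have power tending to one along $\theta_n$.
Then the power of $\varphi_n$ also tends to one along $\theta_n$.
\end{itemize}
\end{thm}

By (ii), $\varphi_n$ has the same limiting local power as the chi-squared likelihood ratio test at every null parameter with $\lambda_u>\lambda_{u+1}$.

\begin{rem}
The additional statistics seldom have to be computed.
By \eqref{trace}, with $\hat\lambda_j=\lambda_j(\hat{\bS})$,
\begin{equation}\label{gap}
Q_{n,r}\geq n\min_{s>0}\{\psi(\hat\lambda_u/s)+\psi(\hat\lambda_{u+1}/s)\}
=n\log\frac{(\hat\lambda_u+\hat\lambda_{u+1})^2}{4\hat\lambda_u\hat\lambda_{u+1}}\qquad(r\neq0).
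\end{equation}
For $p=2$ and $q=1$, equality holds and $k_{(1,1)}=2$.
In that case $\varphi_n$ rejects when the usual tests of parallelism and of sphericity both reject at level $\alpha_0$.
\end{rem}

\begin{rem}
A useful test cannot have constant rejection probability on $\Hc_0$.
The power function is real analytic and $C$ has interior points in $L$, so it would be constant on all parameters in $L$.
For $u=1$, such a test would have trivial power when the regression direction is a minor eigenvector.
\end{rem}

\section{Painted turtle carapace data}\label{sec:5}

The data of \citet{JM60} consist of three carapace measurements on $24$ turtles of each sex, so that $n=48$, $p=3$ and $q=u=1$.
We use the rounded summaries of the log-transformed data in \citet[Section~6]{TM26}, and the figures below are accordingly approximate.
In the basis of the residual principal components,
\[
\bm{S}_E=\diag(209.16,\ 6.960,\ 2.116),\qquad \bm{Z}=\pm(10.996,\ 1.411,\ -0.561)^\top.
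\]
Minimizing \eqref{QF} gives $Q_n=11.4$ at the direction $(1,\ 0.050,\ -0.019)^\top$, where $\omega=0$.
The least favorable limit in Corollary~\ref{cor2} yields the $P$-value $0.013$.

For $\varphi_n$, the degrees of freedom are $k_0=2$ and $k_{(1,1)}=k_{(1,2)}=5$.
The right-hand side of \eqref{gap} is about $100$, so the $P$-value of $\varphi_n$ is $\Pr(\chi^2_2>11.4)=0.003$.
Under normality and a common covariance matrix, the rejection reported by \citet{BFN99} and \citet{TM26} thus persists when no eigenvalue gap is assumed.

\section{Non-normal and heteroscedastic errors}\label{sec:6}

Lemma~\ref{lem2} uses no property of the covariance of $\xi$ other than its invariance.
Suppose now that the errors in \eqref{model} are independent and centered, and let $\bS=n^{-1}\sum_i\Var[\bm{e}_i]$ be positive definite.
The hypothesis $\Hc_0$ refers to this average.
It holds, in particular, under allometric extension between two groups with different covariance matrices.

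Let $\tilde{\bm{x}}_i=(\bm{X}^\top\bm{X}/n)^{-1/2}\bm{x}_i$ and $\bm{\varepsilon}_i=\bS^{-1/2}\bm{e}_i$, and let $\hat{\bm{e}}_i$ be the residuals.
Writing elements of $\Xc$ as column vectors, define
\[
\bm{\Upsilon}=\sum_{i=1}^n\Var[(n^{-1/2}\bm{e}_i\tilde{\bm{x}}_i^\top,\ n^{-1}\bm{e}_i\bm{e}_i^\top)],\qquad
\hat{\bm{\Upsilon}}=\sum_{i=1}^n\hat g_i\hat g_i^\top,
\]
where $\hat g_i=(n^{-1/2}\hat{\bm{e}}_i\tilde{\bm{x}}_i^\top,\ n^{-1}(\hat{\bm{e}}_i\hat{\bm{e}}_i^\top-\hat{\bS}))$.
Let $\tilde\varphi_n$ be the test $\varphi_n$ with $Q_{n,r}$ replaced by the squared Mahalanobis distance from $(\bm{Z},\hat{\bS})$ to $V_r$ with respect to $\hat{\bm{\Upsilon}}$.
Set $\tilde\varphi_n=0$ if $\hat{\bm{\Upsilon}}$ is singular.

\begin{ass}\label{ass1}
There are constants $K,\delta>0$, not depending on $n$, such that $\|\tilde{\bm{x}}_i\|\leq K$ and $\E\|\bm{\varepsilon}_i\|^{4+\delta}\leq K$ for all $i$, and all eigenvalues of $n^{-1}\sum_i\Var[(\bm{\varepsilon}_i\tilde{\bm{x}}_i^\top,\bm{\varepsilon}_i\bm{\varepsilon}_i^\top)]$ are at least $\delta$.
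\end{ass}

\begin{ass}\label{ass2}
The columns of $\bm{M}$ lie in a leading subspace $\Ec$ of $\bS$, and $\bm{\Upsilon}$ is invariant under the corresponding involution $\Rc$.
\end{ass}

\begin{rem}
The invariance holds if $\bm{R}\bm{e}_i$ and $\bm{e}_i$ have the same moments up to order four.
This covers elliptical errors whose scatter matrices vary with $i$ but leave $\Ec$ invariant.
Because $\sum_i\tilde{\bm{x}}_i=\bm{0}$, it also holds for identically distributed errors whose components in $\Ec$ and $\Ec^\perp$ are independent, even if both are skewed.
\end{rem}

\begin{thm}\label{thm3}
Consider any sequence of models satisfying Assumption~\ref{ass1}.
If Assumption~\ref{ass2} holds for every $n$, then $\limsup_n\Pr(\tilde\varphi_n=1)\leq\alpha_0$.
If instead the Mahalanobis distance from $\theta$ to $V$ with respect to $\bm{\Upsilon}$ diverges, then $\Pr(\tilde\varphi_n=1)\to1$.
\end{thm}

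\section{Concluding remarks}\label{sec:7}

The requirement that the regression direction be the leading eigenvector changes the null behavior of the likelihood ratio statistic.
We have identified the least favorable distribution and have shown how to retain the chi-squared critical value without assuming an eigenvalue gap.

Several limitations remain.
The threshold $n_0$ in Theorem~\ref{thm1} comes from a compactness argument.
The proof shows that the size is at least $\Pr(Q_n^*>t)$ for every $n$, but we do not know whether equality holds for small $n$.
When $q<u$, Theorem~\ref{thm1} gives only an upper bound.
Theorems~\ref{thm2} and~\ref{thm3} are uniform in the parameters but asymptotic in $n$, and we have not examined their small-sample accuracy.
Finally, we have not treated growing dimension, or errors that violate the invariance in Assumption~\ref{ass2}.

\appendix
\section*{Appendix}
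\section{Proofs}

\subsection{Proofs for Section~\ref{sec:3}}

We use the following case of \citet[Theorem~4.2]{AK20}.
If $\zeta$ is standard normal in $\R^l$, $k<l$, and $f:\R^l\to\R^k$ is continuous with $f(-x)=-f(x)$, then
\begin{equation}\label{waist}
\Pr\{\mathrm{dist}^2(\zeta,f^{-1}(0))>t\}\leq\Pr(\chi^2_k>t)\qquad(t>0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Equip $\Xc$ with the Mahalanobis inner product.
Then $\Rc$ is an isometry, so $L\perp L'$, and the components $\xi_L$ and $\xi_{L'}$ are independent and standard normal.
For $a\in C$ and $x\in L'$, let
\[ \Delta_a(x)=\min\{\|x-x'\|^2:\ x'\in L',\ a+x'\in V\}. \]
The choice $x'=0$ shows that $\Delta_a(x)\leq\|x\|^2$.
We claim that
\begin{equation}\label{slice}
\Pr\{\Delta_a(\xi_{L'})>t\}\leq\Pr(\chi^2_k>t)\qquad(a\in C,\ t\in\R).
\end{equation}

First let $a=(\bm{M}_1,\bS_{11},\bS_{22})$ satisfy $\lambda_u(\bS_{11})>\lambda_1(\bS_{22})$.
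For any off-diagonal block $\bS_{21}$, the resulting symmetric matrix $\bS'$ satisfies, by the Courant--Fischer theorem,
\[ \lambda_u(\bS')\geq\lambda_u(\bS_{11})>\lambda_1(\bS_{22})\geq\lambda_{u+1}(\bS'). \]
Its leading subspace is thus unique and continuous in $\bS_{21}$.
It contains no nonzero vector of $\Ec^\perp$, because the Rayleigh quotient of such a vector is at most $\lambda_1(\bS_{22})$.
Hence it is the graph of a continuous $m\times u$ matrix function $\bm{F}(\bS_{21})$.
Conjugation by $\bm{R}$ gives $\bm{F}(-\bS_{21})=-\bm{F}(\bS_{21})$.
Therefore
\[ f(\bm{M}_2,\bS_{21})=\bm{M}_2-\bm{F}(\bS_{21})\bm{M}_1 \]
is a continuous odd map from $L'$ to $\R^{m\times q}$, and $f(x)=0$ exactly when $a+x\in V$.
Now \eqref{slice} follows from \eqref{waist}.

A general $a\in C$ is a limit of points $a_l$ of this kind.
Since $V$ is closed and the minimizers are bounded, $\Delta_a(x)\leq\liminf_l\Delta_{a_l}(x)$.
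Fatou's lemma gives \eqref{slice} for $a$.

Finally, let $a$ be the projection of $\theta+\xi_L$ onto $C$.
By orthogonality,
\[ d^2(\theta+\xi,V)\leq d^2(\theta+\xi_L,C)+\Delta_a(\xi_{L'}). \]
Condition on $\xi_L$ and apply \eqref{slice}.
\end{proof}

We next relate the deviance to a Mahalanobis distance, uniformly in the true parameter $\theta=(\bm{M},\bS)$.
For $\eta=(\bm{\eta}_1,\bm{\eta}_2)\in\Xc$, put
\[
\theta[\eta]=(\bm{M}+\bS^{1/2}\bm{\eta}_1,\ \bS+n^{-1/2}\bS^{1/2}\bm{\eta}_2\bS^{1/2}),\qquad
|\eta|^2=\|\bm{\eta}_1\|_{\mathrm{F}}^2+\tfrac12\|\bm{\eta}_2\|_{\mathrm{F}}^2.
\]
Then $(\bm{Z},\hat{\bS})=\theta[\zeta_n]$, where the distribution of $\zeta_n$ does not depend on $\theta$.
It converges to that of $\zeta=(\bm{N},\bm{G})$, where $\bm{N}$ has independent standard normal entries and is independent of $\bm{G}$.
By Skorokhod's theorem we may assume $\zeta_n\to\zeta$ almost surely.
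Let $\xi=\theta[\zeta]-\theta$.
Its Mahalanobis distance is $d(\theta[\eta],\theta[\eta'])=|\eta-\eta'|$.
Under $\Hc_0$, $\bm{R}$ commutes with $\bS$, so $\xi$ satisfies the assumption of Lemma~\ref{lem1}.

\begin{lem}\label{lem3}
For $T,\epsilon>0$, there are events not depending on $\theta$, with probabilities tending to one, on which
\[ \inf_WD>t\quad\text{implies}\quad d^2(\theta+\xi,W)>t-\epsilon \]
for all $\theta$, all closed $W\subset\Xc$ and all $t\leq T$.
\end{lem}

\begin{proof}
The deviance $D(\theta[\eta])$ is a function of $n$, $\zeta_n$ and $\eta$ only.
Since $n\psi(1+n^{-1/2}x)\to x^2/2$ locally uniformly, $D(\theta[\eta])-|\zeta_n-\eta|^2\to0$ uniformly for bounded $\zeta_n$ and $\eta$.
Hence, with probability tending to one, $D(\theta[\eta])\leq|\zeta-\eta|^2+\epsilon$ for all $\eta$ with $|\zeta-\eta|^2\leq T$.
If $d^2(\theta+\xi,W)\leq t-\epsilon$, apply this to a nearest point of $W$.
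\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\bm{v}_1,\ldots,\bm{v}_p$ be the standard basis, and let $\|\cdot\|$ denote the operator norm of a matrix.
The statistic is invariant under orthogonal transformations and common rescaling of the responses.
We may thus assume that $\bS=\diag(\lambda_1,\ldots,\lambda_p)$, $\lambda_u=1$ and $\Ec=\mathrm{span}(\bm{v}_1,\ldots,\bm{v}_u)$.
Write
\[ \bm{H}=n^{1/2}(\bS^{-1}-\bm{I}_p)=\diag(\bm{H}_1,\bm{H}_2), \]
so that $\bm{H}_1\preceq\bm{0}$ and $\bm{H}_2\succeq\bm{0}$ in the Loewner order.

\medskip\noindent
\emph{Step 1: upper bound.}
Consider a sequence of null parameters and numbers $t_n\to t>0$.
Let $\bm{K}=\diag(\bm{K}_1,\bm{K}_2)$ be a fixed matrix with $\bm{K}_1\succeq\bm{H}_1/2$ and $\bm{K}_2\preceq\bm{H}_2/2$ along the sequence.
We show that
\begin{equation}\label{upper}
\limsup_n\Pr(Q_n>t_n)\leq\Pr\{\chi^2_k+U(\bm{G}-\bm{K})>t\}.
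\end{equation}
For $\eta\in L$ with symmetric part $\diag(\bm{W}_1,\bm{W}_2)$, we have $\theta[\eta]\in C$ if, for some $s\in\R$,
\begin{equation}\label{incone}
\bm{W}_1\succeq s\bm{I}_u+(1+n^{-1/2}s)\bm{H}_1,\qquad \bm{W}_2\preceq s\bm{I}_m+(1+n^{-1/2}s)\bm{H}_2.
\end{equation}
Indeed, these inequalities say that $1+n^{-1/2}s$ separates the spectra of the two blocks of $\theta[\eta]$.

Take a minimizer $s$ in the definition of $U(\bm{G}-\bm{K})$ with $|s|\leq\|\bm{G}-\bm{K}\|$.
Truncate the eigenvalues of $\bm{G}_{11}-\bm{K}_1$ from below at $s$, and those of $\bm{G}_{22}-\bm{K}_2$ from above at $s$.
Add back $\bm{K}_1$ and $\bm{K}_2$, and call the results $\bm{W}_1$ and $\bm{W}_2$.
They satisfy \eqref{incone} whenever $s\geq-n^{1/2}/2$.
Thus $d^2(\theta+\xi_L,C)\leq U(\bm{G}-\bm{K})$ with probability tending to one.
Lemmas~\ref{lem1} and~\ref{lem3} give \eqref{upper}, because the distribution on its right-hand side is continuous.
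The choice $\bm{K}=\bm{0}$ proves the inequality in (i).

\medskip\noindent
\emph{Step 2: the pivot.}
From now on $q\geq u$.
The statistic depends on $\bm{Z}$ only through $\bm{Z}\bm{Z}^\top$.
We may therefore assume that $\bm{M}=(\bm{M}_{(1)},\bm{0})$, where $\bm{M}_{(1)}$ has $u$ orthogonal columns of lengths $\sigma_1\geq\cdots\geq\sigma_u$.
Partition $\bm{Z}=(\bm{Z}_{(1)},\bm{Z}_{(2)})$ accordingly, and let $\hat\Ec$ be the column space of $\bm{Z}_{(1)}$.
Let $\tilde Q_n(\Fc)$ be \eqref{QF} with $\bm{Z}_{(1)}$ replaced by zero.
This function is continuous in $\Fc$ and independent of $\hat\Ec$.
The replacement removes a nonnegative term from $D$, and it does not alter \eqref{QF} at $\Fc=\hat\Ec$.
Hence
\begin{equation}\label{sandwich}
\tilde Q_n(\Fc)\leq Q_n(\Fc),\qquad Q_n\leq Q_n(\hat\Ec)=\tilde Q_n(\hat\Ec).
\end{equation}

Suppose that $\bS=\bm{I}_p$ and $\Fc$ is fixed.
The Schur complement of $\bm{A}_1$ in $\bG^\top\bm{S}_E\bG$ is $\mathrm{W}_m(\nu-u,\bm{I}_m)$.
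In $\tilde Q_n(\Fc)$, the matrix $\bm{A}_2$ is this complement plus an independent Wishart matrix with $u+(q-u)$ degrees of freedom, and both terms are independent of $\bm{A}_1$.
The ratio $\det\bm{S}_E/(\det\bm{A}_1\det\bm{A}_2)$ therefore has Wilks' distribution and is independent of $(\bm{A}_1,\bm{A}_2)$.
Thus $\tilde Q_n(\Fc)$ has the distribution of $Q_n^*$.

We have $-n\log\Lambda\Rightarrow\chi^2_k$ and $n^{-1/2}(\bm{A}_l^*-n\bm{I})\Rightarrow\bm{G}_{ll}$ for $l=1,2$, where $\Rightarrow$ denotes convergence in distribution.
The minimizer in $\omega$ can be taken between the extreme eigenvalues of the two matrices.
Expanding $\psi$ then gives
\begin{equation}\label{joint}
\bigl(Q_n^*,\ n^{-1/2}\tr(\bm{A}_1^*-n\bm{I}_u)\bigr)\Rightarrow\bigl(Q^*_\infty,\ \tr(\bm{G}_{11})\bigr).
\end{equation}

\medskip\noindent
\emph{Step 3: lower bound.}
Fix $n$, and let $\bS=\bm{I}_p$ and $\bm{M}_{(1)}=\sigma(\bm{v}_1,\ldots,\bm{v}_u)$.
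Let $\sigma\to\infty$ with $\bm{Z}-\bm{M}$ and $\bm{S}_E$ held fixed.
Then $\hat\Ec\to\Ec$, so $\limsup Q_n\leq\tilde Q_n(\Ec)$ by \eqref{sandwich}.
Fischer's determinant inequality and \eqref{QF} give
\[ Q_n(\Fc)\geq n\log\{1+\|\bG_2^\top\bm{Z}_{(1)}\|_{\mathrm{F}}^2/\lambda_1(\bm{S}_E)\}. \]
The minimizing subspaces must therefore converge to $\Ec$, and \eqref{sandwich} yields $Q_n\to\tilde Q_n(\Ec)$.
Since $Q_n^*$ has a continuous distribution, $\Pr(Q_n>t)\to\Pr(Q_n^*>t)$.
Consequently,
\begin{equation}\label{lower}
\sup_{\Hc_0}\Pr(Q_n>t)\geq\Pr(Q_n^*>t)\qquad\text{for all $n$ and $t$}.
\end{equation}
Together with \eqref{joint}, this completes the proof of (i).

\medskip\noindent
\emph{Step 4: exactness.}
Suppose that (ii) fails.
By \eqref{lower}, along a sequence $n\to\infty$ there are null parameters and numbers $t_n\to t\in[t_0,t_1]$ with
\begin{equation}\label{violation}
\Pr(Q_n>t_n)>\Pr(Q_n^*>t_n).
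\end{equation}
The right-hand side tends to $\Pr(Q^*_\infty>t)$.
After passing to a subsequence, one of three cases holds.

\smallskip\noindent
\emph{Case (a): $\|\bm{H}\|\geq2\delta$ for some $\delta>0$.}
Along a further subsequence, \eqref{upper} applies with $\bm{K}=-\delta\bm{v}_1\bm{v}_1^\top$ or with $\bm{K}=\delta\bm{v}_p\bm{v}_p^\top$.
Monotonicity of eigenvalues gives $U(\bm{G}-\bm{K})\leq U(\bm{G})$.
Moreover, $U(\bm{G}-\bm{K})=0<U(\bm{G})$ on a nonempty open set.
For the first choice, take a neighborhood of $\bm{G}_{11}=\diag(-\delta/2,1,\ldots,1)$ and $\bm{G}_{22}=\bm{0}$; the second is symmetric.
Since $\chi^2_k$ has a positive density on $(0,\infty)$, the right-hand side of \eqref{upper} is strictly less than $\Pr(Q^*_\infty>t)$.
This contradicts \eqref{violation}.

\smallskip\noindent
\emph{Case (b): $\bm{H}\to\bm{0}$ and $\sigma_u$ is bounded.}
The Kullback--Leibler divergence between the distributions of $(\bm{Z},\bm{S}_E)$ under $(\bm{M},\bS)$ and $(\bm{M},\bm{I}_p)$ is $O(\|\bm{H}\|^2)$.
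Replacing $\bS$ by $\bm{I}_p$ thus changes the left-hand side of \eqref{violation} by $o(1)$.
After this replacement, $d^2(\theta+\xi,V)=\min_\Fc\Phi(\Fc)$, where
\[
\Phi(\Fc)=\|\bG_2^\top(\bm{M}+\bm{N})\|_{\mathrm{F}}^2+\|\bG_2^\top\bm{G}\bG_1\|_{\mathrm{F}}^2+U(\bG^\top\bm{G}\bG).
\]
Let $\hat\Fc$ be the span of the first $u$ columns of $\bm{M}+\bm{N}$.
Given these columns, the three terms of $\Phi(\hat\Fc)$ are independent and distributed as $\chi^2_{m(q-u)}$, $\chi^2_{mu}$ and $U(\bm{G})$.
Hence $\Phi(\hat\Fc)$ has the distribution of $Q^*_\infty$.

We claim that, for some $\delta>0$ not depending on $n$,
\begin{equation}\label{strict}
\Pr\{\min_\Fc\Phi(\Fc)<t/2,\ \Phi(\hat\Fc)>2t\}\geq\delta.
\end{equation}
Condition on the first $u-1$ columns, and rotate so that they span $\bm{v}_1,\ldots,\bm{v}_{u-1}$.
The other columns have bounded means, and the distribution of $\bm{G}$ is unchanged.
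Consider the point at which column $u$ is $(t^{1/2}/2)\bm{v}_{u+1}$, the later columns vanish, and $\bm{G}=4t^{1/2}\diag(\bm{I}_u,\bm{0})$.
There $\Phi(\mathrm{span}(\bm{v}_1,\ldots,\bm{v}_u))=t/4$ and $\Phi(\hat\Fc)\geq4t$.
The event in \eqref{strict} therefore contains a fixed neighborhood of this point, whose probability is bounded below.

By \eqref{strict} and Lemma~\ref{lem3}, $\limsup_n\Pr(Q_n>t_n)\leq\Pr(Q^*_\infty>t)-\delta$.
This contradicts \eqref{violation}.

\smallskip\noindent
\emph{Case (c): $\bm{H}\to\bm{0}$ and $\sigma_u\to\infty$.}
Here a comparison of limits does not suffice, so we expand the exact rejection probability in $\bm{H}$.
The pair $(\bm{S}_E,\bm{Z}_{(2)})$ can be realized from $n'=n-1-u$ independent $\mathrm{N}_p(\bm{0},\bS)$ vectors.
Put
\[ \bm{W}=n^{-1/2}(\bm{S}_E+\bm{Z}_{(2)}\bm{Z}_{(2)}^\top-n'\bm{I}_p), \]
and write $\E_0$ for expectation under $\bS=\bm{I}_p$.
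The likelihood ratio of $\bS$ to $\bm{I}_p$ is
\[ \exp\{-\tr(\bm{H}\bm{W})/2\}\big/\E_0[\exp\{-\tr(\bm{H}\bm{W})/2\}]. \]
We have $\E_0[\bm{W}]=\bm{0}$, and $\E_0[\exp\|\bm{W}\|]$ is bounded for large $n$.
Hence, uniformly in $\Fc$ and in large $n$,
\begin{equation}\label{expand}
\Pr\{\tilde Q_n(\Fc)>t_n\}=\Pr(Q_n^*>t_n)-\tfrac12\tr(\bm{H}\bm{J})+O(\|\bm{H}\|^2),
\end{equation}
where $\bm{J}=\E_0[\bm{W}1\{\tilde Q_n(\Fc)>t_n\}]$.

The matrix $\bm{J}$ commutes with every orthogonal matrix that preserves $\Fc$.
Also $\tr(\bm{J})=0$, because the scale invariant statistic $\tilde Q_n(\Fc)$ is independent of $\tr(\bm{W})$ when $\bS=\bm{I}_p$.
Therefore
\[ \bm{J}=-\kappa_n\{\bm{P}_\Fc-(u/p)\bm{I}_p\}, \]
where $\kappa_n$ does not depend on $\Fc$.
By \eqref{joint} and uniform integrability,
\[
-\frac{um}{p}\kappa_n=\tr(\bm{P}_\Fc\bm{J})\to\E[\tr(\bm{G}_{11})1\{Q^*_\infty>t\}].
\]
The variable $g=\tr(\bm{G}_{11})$ is independent of the traceless part of $\bm{G}_{11}$.
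The probability $\Pr(Q^*_\infty>t\mid g)$ is thus non-increasing in $g$, with limits $1$ at $-\infty$ and $\Pr(\chi^2_k>t)<1$ at $+\infty$.
It follows that the last expectation is negative, so $\kappa_n$ has a positive limit.

Apply \eqref{expand} conditionally with $\Fc=\hat\Ec$, and use \eqref{sandwich}.
Since $\sigma_u\to\infty$ and $\bS\to\bm{I}_p$, we have $\E\|\bm{P}_{\hat\Ec}-\bm{P}_\Ec\|\to0$.
Consequently,
\begin{align*}
\Pr(Q_n>t_n)-\Pr(Q_n^*>t_n)
&\leq\frac{\kappa_n}{2p}\{m\,\tr(\bm{H}_1)-u\,\tr(\bm{H}_2)\}+o(1)\|\bm{H}\|\\
&\leq-\left\{\frac{\kappa_n}{2p}-o(1)\right\}\|\bm{H}\|.
\end{align*}
This is nonpositive for large $n$, which contradicts \eqref{violation} and proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
By \eqref{joint}, the upper $\alpha_0$-quantiles of $Q_n^*$ eventually lie in a compact subinterval of $(0,\infty)$.
The distribution of $Q_n^*$ is continuous, so Theorem~\ref{thm1}(ii) gives the assertion.
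\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
The limiting size is $\Pr\{\chi^2_k+U(\bm{G})>\chi^2_k(\alpha_0)\}$.
It exceeds $\alpha_0$ because $\Pr\{U(\bm{G})>0\}>0$.
Moreover,
\[ U(\bm{G})\geq\{\lambda_1(\bm{G}_{22})-\lambda_u(\bm{G}_{11})\}_+^2/4. \]
As $p\to\infty$, $\lambda_1(\bm{G}_{22})/p^{1/2}\to2$ in probability, whereas $\chi^2_k-\chi^2_k(\alpha_0)=O_P(p^{1/2})$.
The limiting size therefore tends to one.

For $p=2$ the last display is an equality, and $U(\bm{G})$ is the squared positive part of a standard normal variable.
For $p=3$ and $u=1$, write $g_{ij}$ for the entries of $\bm{G}$.
The variables
\[ z_1=\{g_{11}-(g_{22}+g_{33})/2\}/\sqrt3,\qquad z_2=(g_{22}-g_{33})/2,\qquad z_3=g_{23} \]
are independent and standard normal.
The variable $U(\bm{G})$ is their squared distance to the cone $\sqrt3z_1\geq(z_2^2+z_3^2)^{1/2}$, whose half-angle is $\pi/3$.
Its distribution is a mixture of $\chi^2_0,\ldots,\chi^2_3$ in which the even weights and the odd weights each sum to $1/2$ \citep{TK97}.
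The weights of $\chi^2_0$ and $\chi^2_3$ are the probabilities of the cone and of its polar, namely $1/4$ and $(2-\sqrt3)/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:4}}

\begin{proof}[Proof of Lemma~\ref{lem2}]
We keep the inner product from the proof of Lemma~\ref{lem1}.
For $x\in L$, let $a(x)$ and $b(x)$ be the projections of $x$ onto $C$ and onto its polar cone in $L$.
By Moreau's theorem, $x=a(x)+b(x)$ is the unique decomposition into orthogonal elements of these two cones.

Set $r(x)=0$ if $x\in C$.
Otherwise $a(x)=(\bm{M}_1,\bS_{11},\bS_{22})$ satisfies $\lambda_u(\bS_{11})=\lambda_1(\bS_{22})$.
Let $E_1$ and $E_2$ be the eigenspaces of $\bS_{11}$ and $\bS_{22}$ for this common value, and set $r(x)=(\dim E_1,\dim E_2)$.
With $Y=\theta+\xi_L$, it suffices to prove that
\begin{equation}\label{cond}
\Pr\{d^2(\theta+\xi,V_r)>t_r\mid r(Y)=r\}\leq\Pr(\chi^2_{k_r}>t_r)
\end{equation}
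whenever $\Pr\{r(Y)=r\}>0$.
For $r=0$ this follows from \eqref{slice} with $a=Y$.
Fix $r=(i,j)$, and let
\[ h=i(2u-i+1)/2+j(2m-j+1)/2-1. \]

\medskip\noindent
\emph{The component in $L$.}
We show that, given $r(Y)=r$, the variable $\|b(Y)\|^2$ is stochastically at most $\chi^2_h$.
For $x$ with $r(x)=r$, let $F_x$ consist of the elements of $L$ whose symmetric blocks act on $E_1$ and $E_2$ as one common scalar.
This is a subspace of codimension $h$ in $L$.
For $w\in F_x$ and small $|\epsilon|$, we have $a(x)+\epsilon w\in C$.
Hence $\langle b(x),w\rangle=0$, and Moreau's theorem gives $b(x+\epsilon w)=b(x)$.

For $\rho\geq1$, define
\[ T_\rho(x)=a(x)+\rho b(x)=x+(\rho-1)b(x). \]
This is a $\rho$-Lipschitz bijection of $L$ that preserves $a(x)$ and $r(x)$ and multiplies $b(x)$ by $\rho$.
At almost every $x$ with $r(x)=r$, its derivative exists and is the identity on $F_x$.
By Hadamard's inequality, the absolute Jacobian there is at most $\rho^h$.
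Since $\theta\in C$, we have $\langle\theta,b(x)\rangle\leq0$, so
\[
\|T_\rho(x)-\theta\|^2-\rho^2\|b(x)\|^2=\|a(x)-\theta\|^2-2\rho\langle\theta,b(x)\rangle
\]
is non-decreasing in $\rho$.
Define a measure on $(0,\infty)$ by
\[ \pi(I)=\E\bigl[e^{\|b(Y)\|^2/2}1\{r(Y)=r,\ \|b(Y)\|\in I\}\bigr]. \]
The change of variables $T_\rho$ now gives $\pi(\rho I)\leq\rho^h\pi(I)$ for every Borel set $I$.

The function $\|b(\cdot)\|$ has unit gradient outside $C$.
By the coarea formula, the conditional distribution of $\|b(Y)\|$ has a density, which we write as $\ell(s)s^{h-1}e^{-s^2/2}$.
The inequality for $\pi$ says that, for each $\rho\geq1$, $\ell(\rho s)\leq\ell(s)$ for almost every $s$.
By Fubini's theorem, $\ell(s')\leq\ell(s)$ for almost every pair $s<s'$.
This is the likelihood ratio order with respect to the chi distribution with $h$ degrees of freedom, and it implies the stochastic order.

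\medskip\noindent
\emph{The component in $L'$.}
Fix $Y$ with $r(Y)=r$, and use eigenbases of the two blocks of $a(Y)$.
Choose a subspace $T\subset\R^q$ of dimension $\min(i,q)$ containing the $i$ rows of $\bm{M}_1$ that correspond to $E_1$.
Let $W$ consist of the pairs $(\bm{M}_2,\bm{0})\in L'$ such that the $j$ rows of $\bm{M}_2$ corresponding to $E_2$ lie in $T$ and the other rows vanish.
Its codimension in $L'$ is $m(q+u)-j\min(i,q)=k_r-h$.

At any point of $a(Y)+W$, the $i+j$ rows corresponding to the eigenspace $E_1\oplus E_2$ have rank at most $i$.
The columns therefore lie in the sum of an $i$-dimensional subspace of $E_1\oplus E_2$ and the span of the $u-i$ eigenvectors with larger eigenvalues.
This sum is a leading subspace, so $a(Y)+W\subset V_r$.
Consequently,
\[ d^2(\theta+\xi,V_r)\leq\|b(Y)\|^2+d^2(\xi_{L'},W). \]
Given $Y$, the last term is distributed as $\chi^2_{k_r-h}$.
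Together with the first part, this proves \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We begin with (ii).
Each ratio $\hat\lambda_j/\lambda_j$ lies between the extreme eigenvalues of $\bS^{-1}\hat{\bS}$, so it is $1+O_P(n^{-1/2})$ uniformly in $\theta$.
Under the gap condition, the right-hand side of \eqref{gap} diverges in probability.
This proves (ii).

For (i), Lemmas~\ref{lem2} and~\ref{lem3} give, for every small $\epsilon>0$,
\[
\limsup_n\ \sup_{\Hc_0}\Pr(\varphi_n=1)\leq\max_{r\in\Ic}\Pr\{\chi^2_{k_r}>\chi^2_{k_r}(\alpha_0)-\epsilon\}.
\]
The right-hand side tends to $\alpha_0$ as $\epsilon\to0$.
For the reverse inequality, fix $(n^{-1/2}\bm{M},\bS)\in V$ with $\lambda_u>\lambda_{u+1}$.
Near this point $V$ is a smooth submanifold of codimension $k$, so $Q_n\Rightarrow\chi^2_k$ by Wilks' theorem.
By (ii), the rejection probability tends to $\alpha_0$.

For (iii), suppose that $\Pr(\varphi_n=0)$ under $\theta_n$ is bounded away from zero along a subsequence.
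Since $V_r\subset V$, the event $\varphi_n=0$ implies $Q_n\leq\max_r\chi^2_{k_r}(\alpha_0)$.
Also $D(\theta_n)=O_P(1)$.
Hence there is a constant $K$ such that, for each large $n$ in the subsequence, some data set and some null parameter $\theta_n'$ satisfy $D(\theta_n)\leq K$ and $D(\theta_n')\leq K$.
The bound $D(\theta)\leq K$ forces
\[
\|\bS^{-1/2}\hat{\bS}\bS^{-1/2}-\bm{I}_p\|=O(n^{-1/2}),\qquad\|\bS^{-1/2}(\bm{Z}-\bm{M})\|=O(1).
\]
Applying this to both parameters gives $\theta_n'=\theta_n[\eta_n]$ with $\eta_n$ bounded and non-random.

In terms of $\zeta_n$, the two distributions correspond to the parameters $(\bm{0},\bm{I}_p)$ and $(\bm{\eta}_{n,1},\bm{I}_p+n^{-1/2}\bm{\eta}_{n,2})$.
They are mutually contiguous by local asymptotic normality of the normal model.
Thus $\E[\varphi_n']\to1$ under $\theta_n$ implies $\E[\varphi_n']\to1$ under the null parameters $\theta_n'$.
This contradicts the assumption on the size of $\varphi_n'$.
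\end{proof}

\subsection{Proof for Section~\ref{sec:6}}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Write $(\bm{Z},\hat{\bS})=\theta[\zeta_n]$ as before.
Let $\bm{\Upsilon}_0$ and $\hat{\bm{\Upsilon}}_0$ be $\bm{\Upsilon}$ and $\hat{\bm{\Upsilon}}$ expressed in these coordinates.
Then $\bm{\Upsilon}_0$ is the matrix in Assumption~\ref{ass1}, and its eigenvalues are bounded away from zero and infinity.
Since the $\tilde{\bm{x}}_i$ are bounded,
\begin{equation}\label{resid}
\max_i\|\bS^{-1/2}\hat{\bm{e}}_i-\bm{\varepsilon}_i\|=O_P(n^{-1/2}).
\end{equation}
The residual sum of squares differs from $\sum_i\bm{e}_i\bm{e}_i^\top$ by a projection term of rank at most $q+1$, which is $O_P(1)$ after standardization.
Hence
\[
\zeta_n=n^{-1/2}\sum_{i=1}^n(\bm{\varepsilon}_i\tilde{\bm{x}}_i^\top,\ \bm{\varepsilon}_i\bm{\varepsilon}_i^\top-\Var[\bm{\varepsilon}_i])+O_P(n^{-1/2}).
\]
By Lyapunov's theorem, $\bm{\Upsilon}_0^{-1/2}\zeta_n$ converges in distribution to a standard normal vector.

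Let $w_i=(\bm{0},\Var[\bm{\varepsilon}_i]-\bm{I}_p)$.
Polynomials of degree at most four in $\bm{\varepsilon}_i$ are uniformly integrable.
The law of large numbers and \eqref{resid} therefore give
\[ \hat{\bm{\Upsilon}}_0=\bm{\Upsilon}_0+n^{-1}\sum_{i=1}^nw_iw_i^\top+o_P(1). \]
The middle term is bounded and positive semidefinite.
Thus, for some constant $K'$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{cov}
\Pr\{(1-\epsilon)\bm{\Upsilon}\preceq\hat{\bm{\Upsilon}}\preceq K'\bm{\Upsilon}\}\to1.
\end{equation}

Let $d$ be the Mahalanobis distance for $\bm{\Upsilon}$.
On the event in \eqref{cov}, rejection implies $d^2((\bm{Z},\hat{\bS}),V_r)>(1-\epsilon)\chi^2_{k_r}(\alpha_0)$ for all $r$.
By Skorokhod's theorem, $(\bm{Z},\hat{\bS})$ can be coupled with $\theta+\xi$, where $\xi\sim\mathrm{N}(0,\bm{\Upsilon})$, so that their $d$-distance tends to zero in probability.
Distances to sets are $1$-Lipschitz.
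Under Assumption~\ref{ass2}, Lemma~\ref{lem2} therefore gives
\[
\limsup_n\Pr(\tilde\varphi_n=1)\leq\max_{r\in\Ic}\Pr\{\chi^2_{k_r}>(1-2\epsilon)\chi^2_{k_r}(\alpha_0)\}
\]
for $\epsilon<1/2$.
Letting $\epsilon\to0$ proves the first assertion.

On the event in \eqref{cov}, each component statistic is at least $d^2((\bm{Z},\hat{\bS}),V)/K'$.
Since $d((\bm{Z},\hat{\bS}),V)\geq d(\theta,V)-O_P(1)$, the second assertion follows.
\end{proof}

\end{document}
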